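# Cone-Convexity of Supportedness Respecting Transformations for Proper Ordering Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

An image space transformation can be combined safely with the weighted sum scalarization if it leaves the efficient points unchanged and maps supported points to supported points. For the standard ordering cone, Neussel and Stein determined the $C^1$-diffeomorphisms between open boxes that have these properties. We consider arbitrary maps from an open convex subset of $\mathbb R^m$, $m\geqq2$, to $\mathbb R^m$, where both spaces are ordered by arbitrary closed, convex, pointed and solid cones. We prove that such a map has both properties if and only if it is a cone-convex order embedding. No continuity or differentiability is assumed, and supportedness only needs to be tested on sets of at most three points. For polyhedral cones and for the cone of positive semidefinite Hermitian matrices we obtain explicit descriptions.

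**Key words:** multiobjective optimization, supportedness, ordering cone, order embedding, cone-convexity

## 1 Introduction

We consider multiobjective problems

$$(MOP)\qquad \min f(x)\quad\text{s.t.}\quad x\in X,$$

where $f:X\to\mathbb R^m$, $m\geqq 2$, and objective vectors are compared by a *proper* cone $K$, that is, a closed, convex, pointed cone with nonempty interior. A map $\Phi:\mathcal Y\to\mathbb R^m$ on a set $\mathcal Y\supseteq Y:=f(X)$ gives rise to the problem

$$(MOP_\Phi)\qquad \min \Phi(f(x))\quad\text{s.t.}\quad x\in X,$$

whose objective vectors are compared by a proper cone $L$. We ask which maps $\Phi$ leave the efficient points of every such problem unchanged and destroy none of its supported points, the solutions of its weighted sum problems.

Neussel and Stein settled this for $K=L=\mathbb R^m_{\geqq}$ and $C^1$-diffeomorphisms between open boxes. By [8], preservation of efficiency forces $\Phi$ to act component-wise, up to a permutation. By [9, Theorem 3.4], supportedness is then respected exactly when the components are convex.

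Our main result, Theorem 3.8, shows that convexity depends neither on smoothness nor on the component-wise structure. *For all proper cones $K,L\subseteq\mathbb R^m$ and every open convex set $\mathcal Y$, an arbitrary map $\Phi:\mathcal Y\to\mathbb R^m$ preserves efficiency and respects supportedness if and only if it is an $L$-convex order embedding.* In particular, the characterization from [9] holds for arbitrary maps, even on connected open sets (Corollary 4.1). For the semidefinite cone, nonlinear transformations appear that are not component-wise (Corollary 4.2).

Two further lines of work are closely related. If $\Phi$ is already known to be a component-wise increasing bijection of open boxes, then respecting supportedness amounts to the quasiconcavity of all nonnegative weighted sums of the components of $\Phi^{-1}$. Debreu and Koopmans [3] and Crouzeix and Lindberg [2] analyzed such separable sums without differentiability, so we claim no novelty for removing smoothness in this special case. Ararat, Bilir and Mastrogiacomo [1] used the same theory to deduce convexity of risk measures from quasiconvexity of their scalarizations, under continuity and locality conditions. These arguments need separability, which a general cone does not provide.

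The second line concerns order isomorphisms. Lemmens, van Imhoff and van Gaans [6] give conditions under which order isomorphisms of upper sets are affine. Mori and Šemrl [7] describe the order embeddings of domains of Hermitian matrices and prove their automatic continuity. Our main theorem uses no classification of order embeddings.

Section 2 fixes the terminology and collects tools. Section 3 proves the characterization. Section 4 treats special cones, the generation of supported points and the role of the assumptions, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Ordering Cones and Solution Concepts

Throughout, $m\geqq2$, the cones $K,L\subseteq\mathbb R^m$ are proper, and $\|\cdot\|$ is the Euclidean norm. In the original image space we write $y\leqq y'$ for $y'-y\in K$ and $y<y'$ for $y'-y\in\operatorname{int}K$. The point $y$ *dominates* $y'$ if $y\leqq y'$ and $y\neq y'$. In the transformed space the same symbols and terms refer to $L$.

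The dual cones $K^*,L^*$ are proper, and $h\in\operatorname{int}K$ holds exactly if $w^\top h>0$ for all $w\in K^*\setminus\{0\}$. Since $m\geqq 2$, each proper cone is the convex hull of its boundary. In particular, its boundary contains a basis of $\mathbb R^m$.

We fix $e\in\operatorname{int}K$ and $\kappa\geqq1$ such that, for all $s>0$,

$$\|h\|\leqq s\ \Rightarrow\ -se<h<se,\qquad -se\leqq h\leqq se\ \Rightarrow\ \|h\|\leqq\kappa s.$$

We also fix $\bar v\in\operatorname{int}L^*$ with $\bar v^\top z\geqq\|z\|$ for all $z\in L$.

**Definition 2.1.** A point $\bar y\in Y\subseteq\mathbb R^m$ is

(a) *nondominated* in $Y$ if no $y\in Y$ dominates it,

(b) *weakly nondominated* in $Y$ if no $y\in Y$ satisfies $y<\bar y$,

(c) *supported* in $Y$ if it minimizes $w^\top y$ over $Y$ for some $w\in K^*\setminus\{0\}$.

Preimages under $f$ of such points are the efficient, weakly efficient and supported points of $MOP$.

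### 2.2 Transformations

Let $\mathcal Y\subseteq\mathbb R^m$ be nonempty and open, and let $\Phi:\mathcal Y\to\mathbb R^m$ be any map.

**Definition 2.2.**

(a) $\Phi$ *preserves (weak) efficiency* if, for all $\bar y\in Y\subseteq\mathcal Y$, the point $\bar y$ is (weakly) nondominated in $Y$ exactly when $\Phi(\bar y)$ is (weakly) nondominated in $\Phi(Y)$.

(b) $\Phi$ *respects supportedness on* $Y\subseteq\mathcal Y$ if it maps supported points of $Y$ to supported points of $\Phi(Y)$. It *respects supportedness* if it does so on every $Y\subseteq\mathcal Y$.

(c) $\Phi$ is a *supportedness respecting transformation* (SRT) if it preserves efficiency and respects supportedness.

For component-wise monotone transformations of boxes, (c) is the notion from [9].

We call $\Phi$ *monotone* if $y\leqq y'$ implies $\Phi(y)\leqq\Phi(y')$, and an *order embedding* if these two relations are equivalent. It is *strictly monotone* if $y<y'$ implies $\Phi(y)<\Phi(y')$. On a convex set, $\Phi$ is *$L$-convex* if $v^\top\Phi$ is convex for each $v\in L^*$. Equivalently, $\Phi$ satisfies the usual convexity inequality with respect to $\leqq$.

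Our proofs only use the following weak order condition, required for all $y,y'\in\mathcal Y$:

$$y<y'\ \Longrightarrow\ \Phi(y)\leqq\Phi(y')\ \Longrightarrow\ y\leqq y'.\tag{M}$$

Its second implication makes $\Phi$ injective.

**Lemma 2.3.** *Condition (M) holds if $\Phi$ preserves efficiency. It also holds if $\Phi$ is strictly monotone and respects supportedness on two-point sets.*

*Proof.* In the first case, two-point sets show that $y$ dominates $y'$ exactly when $\Phi(y)$ dominates $\Phi(y')$. This gives the first implication. If $\Phi(y)\leqq\Phi(y')$, then $\Phi(y)$ dominates $\Phi(y'+se)$ for small $s>0$. Hence $y\leqq y'+se$, and we let $s\searrow0$.

In the second case, note that $y'$ is unsupported in $\{y,y'\}$ exactly if $y<y'$. Thus $\Phi(y)<\Phi(y')$ implies $y<y'$. Now $\Phi(y)\leqq\Phi(y')$ gives $\Phi(y)<\Phi(y'+se)$, and we conclude as before. □

### 2.3 Tools from Topology and Convex Analysis

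We use the following classical results.

* A continuous injection of an open subset of $\mathbb R^m$ into $\mathbb R^m$ is an open map (invariance of domain, cf. [4]).
* A continuous odd map from a closed ball about $0\in\mathbb R^m$ to $\mathbb R^m$ without zeros on the boundary has odd Brouwer degree at $0$ (Borsuk's theorem, cf. [4]).
* Locally Lipschitz maps are differentiable almost everywhere (Rademacher's theorem).
* A closed convex set with nonempty interior is the intersection of its tangent half-spaces [11, Theorem 18.8]. A supporting half-space is *tangent* if its boundary is the only supporting hyperplane at some point of the set.

We also need two criteria for convexity along lines. The second asks for the tangent inequality only in directions of descent, similar to Plastria's lower subdifferentiability [10].

**Lemma 2.4.** *Let $N\subseteq\mathbb R^m$ be open and convex, let $g:N\to\mathbb R$ be Lipschitz and differentiable at the points of a set $D$ of full measure in $N$, and let $d\neq0$. Each of the following conditions implies that $g$ is convex on all segments in $N$ parallel to $d$.*

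(a) *$g(y-td)-g(y)\geqq-t\nabla g(y)^\top d$ for all $y\in D$ and $t>0$ with $y-td\in N$.*

(b) *For every $\eta>0$ there is $\delta>0$ such that, for all $y\in D$ and $|t|\leqq\delta$ with $y+td\in N$,*

$$g(y+td)-g(y)\geqq\min\{t\nabla g(y)^\top d,\,-\eta|t|\}.$$

*Proof.* By Fubini's theorem and continuity, it suffices to treat functions $\gamma(t)=g(\hat y+td)$ for which $\hat y+td\in D$ holds for almost all admissible $t$. Suppose that $\gamma$ is not convex. Then there are $a<b$ and $\sigma\ne0$ such that $\gamma(t)-\sigma t$ attains its maximum over $[a,b]$ at neither endpoint. In case (b) we may assume $\sigma>0$, replacing $d$ by $-d$ if necessary, and we take the $\delta$ belonging to $\eta=\sigma$. In case (a) put $\delta=1$.

Let $t_0$ be the smallest maximizer. Choose $s\in(a,t_0)$ with $t_0-s<\delta$ and set $q(t)=(\gamma(t)-\gamma(s))/(t-s)$. Then $q(t_0)>\sigma$, so $q>\sigma$ on some interval $[t_0,t_1]$ with $t_0<t_1<\min\{b,s+\delta\}$. Either hypothesis gives $q(t)\leqq\max\{\gamma'(t),\sigma\}$ almost everywhere on this interval. Hence $\gamma'>\sigma$ almost everywhere on $[t_0,t_1]$, which contradicts the maximality at $t_0$. □

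## 3 Supportedness and Cone-Convexity

### 3.1 Sufficient Conditions

The supportedness part of our first result adapts the proof of [9, Theorem 3.3].

**Theorem 3.1.** *Let $\mathcal Y$ be open and convex and let $\Phi$ be $L$-convex.*

(a) *If $D\Phi(y)K=L$ for almost all $y\in\mathcal Y$, then $\Phi$ is an order embedding.*

(b) *If $\Phi$ is an order embedding, then it is an SRT, and $\Phi(y)<\Phi(y')$ implies $y<y'$.*

*Proof.* Since $L^*$ contains a basis, $\Phi$ is locally Lipschitz.

(a) Let $D$ be the dense set of points $y$ at which $D\Phi(y)$ exists and maps $K$ onto $L$. For $y\in D$ and $y'\in\mathcal Y$ we have $\Phi(y')\geqq\Phi(y)+D\Phi(y)(y'-y)$. By density and continuity, $\Phi$ is monotone. Conversely, let $y,y'\in\mathcal Y$ satisfy $\Phi(y')\leqq\Phi(y)$. Choose $y^\nu\in D$ with $y<y^\nu\to y$. Then

$$D\Phi(y^\nu)(y'-y^\nu)\leqq\Phi(y')-\Phi(y^\nu)\leqq0 .$$

This gives $y'\leqq y^\nu$ and, in the limit, $y'\leqq y$.

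(b) An order embedding is injective and therefore preserves efficiency. If $\Phi(y)<\Phi(y')$, then $\Phi(y+se)\leqq\Phi(y')$ for small $s>0$, so $y<y'$.

Now let $\bar y$ minimize $w^\top y$ over $Y$, with $w\in K^*\setminus\{0\}$. The convex set $H=\{y\in\mathcal Y\mid w^\top y\geqq w^\top\bar y\}$ contains $Y$, but no point $y<\bar y$. Hence the convex sets $\Phi(H)+L$ and $\Phi(\bar y)-\operatorname{int}L$ are disjoint. Separating them yields $v\in L^*\setminus\{0\}$ with $v^\top\Phi(y)\geqq v^\top\Phi(\bar y)$ on $H$. □

### 3.2 A Local Inverse and Transformed Weights

The converse is proved in three stages. We first construct a continuous left inverse of $\Phi$ and use it to transport weight vectors. These weights force $\Phi$ to be locally bi-Lipschitz. Finally, we establish the tangent inequality along the boundary of $K$, then along $K$, and then in all directions.

The arguments are local. After a translation we may work near $0$, and we impose the following assumption until the end of Section 3.4.

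**Assumption 3.2.** *The set $\mathcal Y$ is open and contains $0$. The map $\Phi$ satisfies (M) and respects supportedness on all sets of at most three points.*

For $s>0$ with $y\pm se\in\mathcal Y$ we consider the compact convex set

$$I_s(y)=\{z\mid\Phi(y-se)\leqq z\leqq\Phi(y+se)\}.$$

Its interior is described by the corresponding strict inequalities. By (M), the set $I_s(y)$ contains $\Phi(y')$ for all $y'\in\mathcal Y$ with $\|y'-y\|\leqq s$, and

$$I_s(y)\cap I_s(y')\neq\emptyset\ \Longrightarrow\ \|y-y'\|\leqq2\kappa s.\tag{3.1}$$

The next proof adapts the standard derivation of invariance of domain from Borsuk's theorem to maps that may be discontinuous. It uses only (M).

**Lemma 3.3.** *The map $\Phi$ is strictly monotone. For small $\varepsilon>0$ there is a continuous monotone map $\Psi$ from $Z:=\operatorname{int}I_\varepsilon(0)$ to $\mathcal Y$ with*

$$z\in\operatorname{int}I_t(\Psi(z))\qquad\text{for all }z\in Z,\ t\in(0,\varepsilon].\tag{3.2}$$

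*For $\|y\|\leqq\varepsilon$ we have $\Phi(y)\in Z$ and $\Psi(\Phi(y))=y$.*

*Proof.* Choose $\varepsilon$ such that $\mathcal Y$ contains the closed ball of radius $(3\kappa+\|e\|)\varepsilon$ about $0$. Let $B$ be the closed ball of radius $3\kappa\varepsilon$ about $0$. For $s\in(0,\varepsilon]$, cover $B$ by finitely many open balls of radius $s$ with centers $y^j\in B$. With a subordinate partition of unity $(\chi_j)$, put $\Phi_s(y)=\sum_j\chi_j(y)\Phi(y^j)$. This map is continuous on $B$, and

$$\Phi_s(y)\in I_s(y)\cap I_\varepsilon(y)\cap\operatorname{conv}\Phi(B).$$

By (3.1), the homotopy $\Phi_s(y)-\Phi_s(-ty)$, $t\in[0,1]$, has no zero on $\partial B$. It joins $\Phi_s-\Phi_s(0)$ to an odd map, so $\Phi_s$ has nonzero degree at $\Phi_s(0)$. Therefore $\Phi_s(B)$ contains the connected component of $\Phi_s(0)$ in $\mathbb R^m\setminus\Phi_s(\partial B)$. This component is open and, again by (3.1), it contains $I_\varepsilon(0)$.

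In particular, $\operatorname{conv}\Phi(B)$ has interior points. The argument applies to arbitrarily small balls about any point of $\mathcal Y$, so $\Phi$ maps no nonempty open set into a hyperplane. If $y<y'$ and $v^\top\Phi(y)=v^\top\Phi(y')$ held for some $v\in L^*\setminus\{0\}$, then $v^\top\Phi$ would be constant on the nonempty open set $\{p\in\mathcal Y\mid y<p<y'\}$. Hence $\Phi$ is strictly monotone.

For $z\in Z$ choose $p^s\in B$ with $\Phi_s(p^s)=z$, and let $\Psi(z)$ be a cluster point of $p^s$ for $s\searrow0$. Given $t\in(0,\varepsilon]$, there is $s$ with $\Psi(z)-te<p^s-se$ and $p^s+se<\Psi(z)+te$. Since $z\in I_s(p^s)$, strict monotonicity gives (3.2).

By (3.1) and (3.2), all $z'$ in the neighborhood $Z\cap\operatorname{int}I_t(\Psi(z))$ of $z$ satisfy $\|\Psi(z')-\Psi(z)\|\leqq2\kappa t$. Thus $\Psi$ is continuous. If $z\leqq z'$, then $\Phi(\Psi(z)-te)\leqq\Phi(\Psi(z')+te)$, and (M) with $t\searrow0$ gives $\Psi(z)\leqq\Psi(z')$. The last assertion follows from strict monotonicity, (3.1) and (3.2). □

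We fix $\varepsilon$, $Z$ and $\Psi$ as in this lemma.

**Lemma 3.4.** *For $\|y\|<\varepsilon$ and $w\in K^*\setminus\{0\}$ one can choose unit vectors $v(y,w)\in L^*$ with the following properties.*

(a) *If $\|y'\|<\varepsilon$ and $w^\top y'>w^\top y$, then $v(y,w)^\top(\Phi(y')-\Phi(y))\geqq0$.*

(b) *For each $w\in\operatorname{int}K^*$ there is $c>0$ such that $v(y,w)^\top l\geqq c\|l\|$ for all $l\in L$ and all $y$ near $0$.*

*Proof.* We claim that $C=\{z\in Z\mid w^\top\Psi(z)>w^\top y\}$ is convex. Otherwise there are $z^1,z^2\in C$ and $\lambda\in(0,1)$ with $z=\lambda z^1+(1-\lambda)z^2\in Z\setminus C$. For small $t>0$ put $p^0=\Psi(z)+te$ and $p^i=\Psi(z^i)-te$, $i=1,2$. Then $p^0$ is supported in $\{p^0,p^1,p^2\}$ with weight $w$. However, (3.2) gives

$$\lambda\Phi(p^1)+(1-\lambda)\Phi(p^2)<z<\Phi(p^0),$$

so its image is unsupported. This proves the claim.

The set $C$ contains $\Phi(y+te)$ for small $t>0$. Since $\Psi$ is monotone, $C$ is disjoint from $\Phi(y)-L$. Separation yields a unit vector $v(y,w)\in L^*$ with

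$$v(y,w)^\top z\geqq v(y,w)^\top\Phi(y)\qquad\text{for all }z\in C,\tag{3.3}$$

and (a) follows.

If (b) fails, there are $y^\nu\to0$ and unit vectors $l^\nu\in L$ with $v(y^\nu,w)^\top l^\nu\to0$. Along a subsequence we have $v(y^\nu,w)\to v\neq0$, $l^\nu\to l\ne0$ and $\Phi(y^\nu)\to\bar z\in I_{\varepsilon/2}(0)\subseteq Z$. Then $v^\top l=0$ and $\Psi(\bar z)=0$. By (3.3), the inequality $v^\top z\geqq v^\top\bar z$ holds on the open set $C_0=\{z\in Z\mid w^\top\Psi(z)>0\}$.

As $I_{\varepsilon/2}(0)$ is compact and $Z$ is open, there is $t>0$ with $\bar z+tl\in Z\setminus I_{\varepsilon/2}(0)$. Monotonicity and (3.2) show $\Psi(\bar z+tl)\in K\setminus\{0\}$. Because $w\in\operatorname{int}K^*$, this means $\bar z+tl\in C_0$. So the nonzero linear function $v^\top z$ attains its minimum over the open set $C_0$, which is impossible. □

### 3.3 Automatic Lipschitz Continuity

The first steps of the next proof are modeled on estimates for quasisymmetric maps (cf. [5]).

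**Lemma 3.5.** *The map $\Phi$ is monotone and bi-Lipschitz on a neighborhood of $0$.*

*Proof.* All points below lie in a sufficiently small neighborhood of $0$. We write $\alpha\lesssim\beta$ if $\alpha\leqq C\beta$ with a constant independent of the points and step lengths involved, and $\alpha\asymp\beta$ if $\alpha\lesssim\beta\lesssim\alpha$.

*Step 1: Comparison of increments.* Choose a basis $w^1,\dots,w^m\in\operatorname{int}K^*$ with $(w^i)^\top e=1$, and a constant $c$ as in Lemma 3.4(b) that serves all $w^i$. If $k\in\operatorname{int}K$ and $(w^i)^\top h>(w^i)^\top k$ for some $i$, then

$$\|\Phi(y\pm h)-\Phi(y)\|\geqq c\,\|\Phi(y\pm k)-\Phi(y)\|,\tag{3.4}$$

with the same sign on both sides. Indeed, $v=v(y+k,w^i)$ and $v'=v(y-h,w^i)$ satisfy

$$v^\top(\Phi(y+h)-\Phi(y))\geqq v^\top(\Phi(y+k)-\Phi(y)),$$

$$v'^\top(\Phi(y)-\Phi(y-h))\geqq v'^\top(\Phi(y)-\Phi(y-k)),$$

and the increments on the right lie in $L$.

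*Step 2: Continuity.* There are $k\in\operatorname{int}K$ close to $e$ and $\lambda\in(0,1)$ with $(w^1)^\top k>1$ and $(w^2)^\top k<\lambda$. Applying (3.4) to the pairs $(\lambda se,sk)$ and $(sk,se)$ gives

$$\|\Phi(y\pm\lambda se)-\Phi(y)\|\geqq c^2\|\Phi(y\pm se)-\Phi(y)\|.$$

For a line segment $S=[p,p+se]$, $s>0$, put $\mu(S)=\bar v^\top(\Phi(p+se)-\Phi(p))$. This quantity is positive, additive under subdivision, and comparable to $\|\Phi(p+se)-\Phi(p)\|$. Contracting $S$ by the factor $\lambda$ towards either endpoint therefore decreases $\mu$ by at most a bounded factor. Consequently, for each fixed $\tau>0$,

$$\mu(S)\lesssim\mu(S')\quad\text{for all subsegments }S'\subseteq S\text{ of relative length at least }\tau.\tag{3.5}$$

To see this, choose $n$ with $\lambda^n\leqq\tau$, and write $S=[a,b]$ and $S'=[a',b']$ with $a<b$ and $a'<b'$. Then $n$ contractions of $S$ towards $a$ give a subset of $[a,b']$, and $n$ contractions of $[a,b']$ towards $b'$ give a subset of $S'$.

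Let $\omega(y,s)=\mu([y-se,y+se])$. By (3.5) we have $\omega(y,s)\lesssim\mu([y+se/2,y+se])$. The right-hand side tends to zero for $s\searrow0$, because the increasing function $s\mapsto\bar v^\top\Phi(y+se)$ has a right limit. Moreover, for $h\neq0$,

$$\|\Phi(y+h)-\Phi(y)\|\asymp\omega(y,\|h\|).\tag{3.6}$$

The upper bound holds since both points lie in $I_{\|h\|}(y)$, whose diameter is at most $2\omega(y,\|h\|)$. For the lower bound, choose $\tau\in(0,1)$ with $\max_i|(w^i)^\top h|>\tau\|h\|$ for all $h\neq0$. Apply (3.4) to $h$ or $-h$ with $k=\tau\|h\|e$, and then use (3.5). It follows that $\Phi$ is continuous near $0$, and hence monotone there by (M).

*Step 3: Increments in direction $e$.* By invariance of domain, the image of the open ball of radius $s$ about $y$ is open, and its boundary lies in the image of the sphere. By (3.6), this image contains a ball about $\Phi(y)$ of radius $\gtrsim\omega(y,s)$. It is also contained in $I_s(y)$. Thus, uniformly over all unit vectors $v\in L^*$,

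$$v^\top(\Phi(y+se)-\Phi(y))\asymp\omega(y,s)\asymp v^\top(\Phi(y)-\Phi(y-se)).\tag{3.7}$$

*Step 4: Transport along $\partial K$.* Let $\xi\in\partial K$. The vector $\Phi(y+\xi)-\Phi(y)$ lies in $L$. It does not lie in $\operatorname{int}L$, since otherwise continuity and (M) would give $\xi-te\in K$ for some $t>0$. Hence some unit vector $v\in L^*$ satisfies $v^\top\Phi(y+\xi)=v^\top\Phi(y)$. Monotonicity now gives

$$v^\top(\Phi(y+\xi+se)-\Phi(y+\xi))\geqq v^\top(\Phi(y+se)-\Phi(y)),$$

$$v^\top(\Phi(y+\xi)-\Phi(y+\xi-se))\leqq v^\top(\Phi(y)-\Phi(y-se)).$$

By (3.7), this means $\omega(y+\xi,s)\asymp\omega(y,s)$. Since $\partial K$ contains a basis, each $y$ near $0$ is reached from $0$ by $m$ short steps in $\pm\partial K$. Therefore $\omega(y,s)\asymp\omega(0,s)$.

Fix a small $\rho>0$. For $0<s\leqq\rho$ and $n=\lfloor\rho/s\rfloor$ we obtain

$$n\,\omega(0,s)\asymp\sum_{j=0}^{n-1}\omega(2jse,s)=\mu([-se,(2n-1)se]).$$

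The last number lies between $\mu([0,\rho e/2])$ and $\mu([-\rho e,2\rho e])$. So $\omega(y,s)\asymp s$, and (3.6) completes the proof. □

### 3.4 The Tangent Inequality

Choose $r>0$ so small that $N=\{y\mid -re<y<re\}$ lies in the neighborhood from Lemma 3.5 and in the open $\varepsilon$-ball about $0$. The set $N$ is open and convex, and $y\leqq p\leqq y'$ with $y,y'\in N$ implies $p\in N$. Let $D\subseteq N$ be the set of points of differentiability of $\Phi$. It has full measure in $N$.

For $y\in D$, the matrix $A=D\Phi(y)$ is invertible, and $A$ and $A^{-1}$ are bounded uniformly in $y$. Monotonicity gives $AK\subseteq L$. If $Ah\in\operatorname{int}L$, then $\Phi(y)<\Phi(y+th)$ for small $t>0$, so $h\in K$ by (M). As $AK$ is closed,

$$D\Phi(y)K=L\qquad\text{for all }y\in D.\tag{3.8}$$

The next proof starts with a nearly degenerate weight. This idea comes from the proof of [9, Theorem 3.4].

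**Lemma 3.6.** *For all $y\in D$ and $h\in K\cup(-K)$ with $y+h\in N$ we have*

$$\Phi(y+h)\geqq\Phi(y)+D\Phi(y)h.\tag{3.9}$$

*Proof.* For $y\in D$ and $y+h\in N$ put $A=D\Phi(y)$ and $G(h)=A^{-1}(\Phi(y+h)-\Phi(y))$. We order the values of $G$ by $K$. Then $G$ is monotone, $G(h)=h+o(\|h\|)$, and (3.9) means $G(h)\geqq h$.

Let $w\in K^*\setminus\{0\}$ and $v=v(y,w)$. Lemma 3.4(a) implies $v^\top Ah\geqq0$ whenever $w^\top h>0$. So the nonzero vector $A^\top v$ is a positive multiple of $w$. The same lemma and continuity give

$$w^\top h\geqq0\ \Longrightarrow\ w^\top G(h)\geqq0.\tag{3.10}$$

*Directions in $-\partial K$.* Let $\xi\in\partial K$ with $y-\xi\in N$. Choose $w\in K^*$ with $w^\top\xi=0$ and $w^\top e=1$. For $u\in K^*$ and small $t>0$ put

$$s=\frac{t\,u^\top\xi}{1+t\,u^\top e},$$

so that $(w+tu)^\top(se-\xi)=0$. From (3.10) and $G(se-\xi)\leqq G(se)$ we get

$$0\leqq(w+tu)^\top G(se-\xi)\leqq w^\top G(se)+t\,u^\top G(se-\xi).$$

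Dividing by $t$ and letting $t\searrow0$ yields $0\leqq u^\top\xi+u^\top G(-\xi)$. Since $u\in K^*$ was arbitrary, $G(-\xi)\geqq-\xi$.

*Directions in $\partial K$.* The preceding step holds at every $y\in D$. By Lemma 2.4(a), each $v^\top\Phi$ with $v\in L^*$ is convex along all directions in $\partial K$. This gives (3.9) for $h\in\partial K$.

*Directions in $K$.* Let $h\in K$ and $w\in\partial K^*$. Choose $\xi\in K\setminus\{0\}$ with $w^\top\xi=0$. Since $K$ is closed and pointed, there is a largest $t\geqq0$ with $k:=h-t\xi\in K$. Then $k\in\partial K$ and $0\leqq k\leqq h$, so $y+k\in N$. Hence

$$w^\top G(h)\geqq w^\top G(k)\geqq w^\top k=w^\top h.$$

As $K^*=\operatorname{conv}\partial K^*$, we obtain $G(h)\geqq h$.

*Directions in $-K$.* Lemma 2.4(a) with $d\in-K\setminus\{0\}$ now shows that each $v^\top\Phi$, $v\in L^*$, is convex along all directions in $K$. This gives (3.9) for $h\in-K$. □

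To reach the remaining directions, we move an increment into $-K$ along a ray on which the relevant linear function is constant.

**Lemma 3.7.** *The map $\Phi$ is $L$-convex on a ball about $0$.*

*Proof.* Let $N'$ be an open ball about $0$ whose closure lies in $N$. Since $L$ is the intersection of its tangent half-spaces, it suffices to prove convexity of $v^\top\Phi$ on $N'$ for those $v\in L^*\setminus\{0\}$ for which $\{z\mid v^\top z=0\}$ is the only supporting hyperplane of $L$ at some point $\zeta\in L$. Fix such $v$ and $\zeta$, and some $l\in L$ with $v^\top l=1$.

If $v^\top z<0$, then $T\zeta-z\in\operatorname{int}L$ for some $T>0$. Otherwise, separating the ray $\{T\zeta-z\mid T>0\}$ from $\operatorname{int}L$ would give $u\in L^*\setminus\{0\}$ with $u^\top\zeta=0$ and $u^\top z\geqq0$. But such a $u$ is a positive multiple of $v$.

The sets $\{z\mid T\zeta-z\in\operatorname{int}L\}$ are open and increase with $T$. Hence a single $T$ works for all $z$ in a given compact subset of $\{z\mid v^\top z<0\}$.

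Fix $\eta>0$. For $y\in D\cap N'$, $A=D\Phi(y)$ and $h\neq0$ put

$$z=Ah-\max\{0,\,v^\top Ah+\eta\|h\|\}\,l .$$

Then $z\leqq Ah$ and $v^\top z=\min\{v^\top Ah,-\eta\|h\|\}$. The vectors $z/\|h\|$ lie in a compact subset of $\{z\mid v^\top z<0\}$ that is independent of $y$ and $h$. With the corresponding $T$, define

$$k=A^{-1}(z-T\|h\|\zeta).$$

By (3.8) we have $k\leqq0$ and $k\leqq h$. Furthermore, $\|k\|\leqq R\|h\|$ with $R$ independent of $y$ and $h$. So there is $\delta>0$, independent of $y$, such that $y+h$ and $y+k$ lie in $N$ for $\|h\|\leqq\delta$. Monotonicity and Lemma 3.6 then give

$$v^\top(\Phi(y+h)-\Phi(y))\geqq v^\top(\Phi(y+k)-\Phi(y))\geqq v^\top Ak=\min\{v^\top Ah,-\eta\|h\|\}.$$

Thus $v^\top\Phi$ satisfies condition (b) of Lemma 2.4 on $N'$ for every unit vector $d$, and it is convex there. □

### 3.5 The Characterization

**Theorem 3.8.** *Let $m\geqq2$, let $K,L\subseteq\mathbb R^m$ be proper cones, let $\mathcal Y\subseteq\mathbb R^m$ be nonempty, open and convex, and let $\Phi:\mathcal Y\to\mathbb R^m$ be an arbitrary map. The following statements are equivalent.*

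(a) *$\Phi$ preserves efficiency and respects supportedness.*

(b) *$\Phi$ is strictly monotone and respects supportedness.*

(c) *$\Phi$ satisfies (M) and respects supportedness on all sets of at most three points.*

(d) *$\Phi$ is $L$-convex, and $D\Phi(y)K=L$ for almost all $y\in\mathcal Y$.*

(e) *$\Phi$ is an $L$-convex order embedding.*

*If they hold, then $\Phi$ also preserves weak efficiency and is a locally bi-Lipschitz homeomorphism onto an open set.*

*Proof.* By Lemma 2.3, each of (a) and (b) implies (c).

Under (c), Sections 3.2–3.4 apply around every point of $\mathcal Y$. Hence $\Phi$ is locally bi-Lipschitz, satisfies (3.8) almost everywhere, and is locally $L$-convex. A locally convex function on a convex set is convex, so (d) follows.

Theorem 3.1 shows that (d) implies (e) and that (e) implies (a). Since (a) implies (M), Lemma 3.3 shows that (a) implies (b).

Finally, strict monotonicity and Theorem 3.1(b) make $y<y'$ equivalent to $\Phi(y)<\Phi(y')$, so weak efficiency is preserved. Invariance of domain gives the remaining assertion. □

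## 4 Consequences

### 4.1 Polyhedral Cones

For polyhedral cones the domain need not be convex. Let the proper cones

$$K=\{h\mid a_i^\top h\geqq0,\ i=1,\dots,q\},\qquad L=\{z\mid b_j^\top z\geqq0,\ j=1,\dots,q'\}$$

be described without redundant inequalities.

**Corollary 4.1.** *Let $\mathcal Y$ be nonempty, open and connected. A map $\Phi:\mathcal Y\to\mathbb R^m$ is an SRT if and only if $q=q'$ and, after renumbering the $b_j$,*

$$b_i^\top\Phi(y)=\varphi_i(a_i^\top y),\qquad y\in\mathcal Y,\ i=1,\dots,q,\tag{4.1}$$

*with strictly increasing convex functions $\varphi_i$ on the open intervals $a_i^\top\mathcal Y$.*

*In particular, for $K=L=\mathbb R^m_{\geqq}$ the SRTs are exactly the maps $P(\varphi_1(y_1),\dots,\varphi_m(y_m))^\top$ with a permutation matrix $P$ and strictly increasing convex $\varphi_i$.*

*Proof.* Suppose that (4.1) holds. Then $\Phi$ is an order embedding. Let $\bar y$ be supported in $Y$ with weight $w=\sum_i\lambda_ia_i\neq0$, where $\lambda_i\geqq0$. Choose subgradients $s_i>0$ of $\varphi_i$ at $a_i^\top\bar y$. Then $v=\sum_i(\lambda_i/s_i)b_i\in L^*\setminus\{0\}$ satisfies

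$$v^\top(\Phi(y)-\Phi(\bar y))\geqq w^\top(y-\bar y)\geqq0\qquad\text{for all }y\in Y.$$

Conversely, let $\Phi$ be an SRT. Theorem 3.8 applies on every open ball in $\mathcal Y$, so $D\Phi(y)K=L$ holds on a dense set $D$. Hence $q=q'$, and for each $y\in D$ there is a permutation $\pi_y$ such that $D\Phi(y)^\top b_{\pi_y(i)}$ is a positive multiple of $a_i$.

Fix $i$. By irredundancy, the open cone $Q_i=\{h\mid a_i^\top h>0>a_j^\top h\text{ for all }j\ne i\}$ is nonempty. For $y,y'\in D$ in a common ball in $\mathcal Y$, convexity gives

$$D\Phi(y)(y'-y)\leqq\Phi(y')-\Phi(y)\leqq D\Phi(y')(y'-y).$$

If $y'-y\in Q_i$, multiplication by $b_{\pi_y(i)}^\top$ shows $\pi_y(i)=\pi_{y'}(i)$. For any $\bar y\in\mathcal Y$, one nearby point $y'\in D\cap(\bar y+Q_i)$ serves all $y\in D$ close to $\bar y$. By connectedness, $\pi_y$ is therefore independent of $y$, and we renumber so that it is the identity.

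A point $y\in D$ is supported in $\{y'\in\mathcal Y\mid a_i^\top y'\geqq a_i^\top y\}$. For a weight $v$ that supports its image, $D\Phi(y)^\top v$ is a positive multiple of $a_i$. So $v$ is a positive multiple of $b_i$, and

$$a_i^\top y'\geqq a_i^\top y\ \Longrightarrow\ b_i^\top\Phi(y')\geqq b_i^\top\Phi(y).$$

This extends to all $y\in\mathcal Y$ by approximating $y$ with points of $D$ at which $a_i^\top$ takes smaller values. Hence (4.1) holds with some functions $\varphi_i$. They are locally strictly increasing and locally convex, and thus have both properties on their intervals. □

### 4.2 The Semidefinite Cone

Identify the Hermitian $n\times n$ matrices, $n\geqq2$, with $\mathbb R^{n^2}$ by means of the trace inner product, and let $K=L$ be the positive semidefinite cone. In this subsection $X$ denotes a matrix.

Mori and Šemrl [7, Theorem 4.4] proved that an order isomorphism $\Phi$ from a connected open set $\mathcal Y\ni0$ onto a connected open set has the form

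$$\Phi(X)=\Phi(0)+T(I-XC)^{-1}XT^*,\tag{4.2}$$

or the same form with $X$ replaced by its transpose on the right-hand side. Here $T$ is invertible, $C$ is Hermitian, and the inverse exists throughout $\mathcal Y$.

**Corollary 4.2.** *Let $\mathcal Y\ni0$ be an open convex set of Hermitian matrices. The SRTs on $\mathcal Y$ are exactly the maps of the two forms above with positive semidefinite $C$.*

*Proof.* By Theorem 3.8, an SRT is an order isomorphism onto a connected open set, so it has one of these forms. Transposition and congruences are linear automorphisms of $K$. It therefore suffices to decide when $F(X)=(I-XC)^{-1}X$ is an SRT.

Since $F(tI)=tI+t^2C+O(t^3)$, convexity requires $C\succeq0$. Conversely, let $C=S^2$ with $S\succeq0$. Then $I-SXS$ is invertible on $\mathcal Y$, and hence positive definite by connectedness. We have $F(X)=X+XS(I-SXS)^{-1}SX$, so $F(X)\preceq W$ is equivalent to

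$$\begin{pmatrix}W-X&XS\\ SX&I-SXS\end{pmatrix}\succeq0 .$$

Thus $F$ has a convex epigraph and is $K$-convex. Its derivative at $X$ is the congruence $H\mapsto RHR^*$ with $R=(I-XC)^{-1}$. Condition (d) of Theorem 3.8 holds. □

### 4.3 Generation of Supported Points

**Corollary 4.3.** *In the setting of Theorem 3.8, let $\Phi$ be an SRT that is not affine. Then some set $Y\subseteq\mathcal Y$ of at most three points has a nondominated unsupported point whose image is supported in $\Phi(Y)$.*

*Proof.* The inverse of an $L$-convex order embedding is $K$-concave on each open ball in $\Phi(\mathcal Y)$. If it respected supportedness on all sets of at most three points, Theorem 3.8 with the cones interchanged would also make it $K$-convex on each such ball. Then $\Phi$ would be locally affine, and hence affine.

So there is a set $Y$ of at most three points with an unsupported point $\bar y$ whose image is supported. Add $se$, with small $s>0$, to the other points of $Y$. By compactness of the set of unit weights, $\bar y$ stays unsupported. By strict monotonicity, $\Phi(\bar y)$ becomes the unique minimizer of its weighted sum. Thus $\Phi(\bar y)$ is nondominated, and so is $\bar y$. □

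### 4.4 The Role of the Assumptions

The following examples use standard ordering cones.

**Example 4.4.**

(a) For $m=1$, every strictly increasing function is an SRT. So $m\geqq2$ is needed.

(b) Every component-wise strictly increasing map respects supportedness on two-point sets. So the number three in Theorem 3.8(c) is optimal.

(c) The order condition cannot be dropped. The diffeomorphism $\Phi(y)=(\exp y_1,\ y_2-\exp y_1)$ from $\mathbb R^2$ onto $\mathbb R_>\times\mathbb R$ is not cone-convex. Nevertheless, if $w$ supports $\bar y$, then $(w_1\exp(-\bar y_1)+w_2,\ w_2)$ supports $\Phi(\bar y)$.

(d) The theorem fails if the transformed problem may have one more objective. Let $\beta\geqq0$ be smooth and nonzero, with compact support in $(0,\infty)$ and $|\beta'|<1$. The order embedding

$$\Phi(y)=(y_1+\beta(y_1),\ y_1+\beta(-y_1),\ y_2)$$

of $\mathbb R^2$ into $\mathbb R^3$ is not cone-convex. At each $\bar y$, one of its first two components equals $\bar y_1$. If $w$ supports $\bar y$, then placing the weight $w_1$ on that component and $w_2$ on the third supports $\Phi(\bar y)$.

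## 5 Conclusion

For at least two objectives, proper ordering cones and open convex domains, the transformations into a space of the same dimension that preserve efficiency and lose no supported points are the cone-convex order embeddings. Continuity and local Lipschitz invertibility follow from these requirements and need not be assumed. An efficiency preserving map that is not cone-convex loses a supported point on some problem with three outcomes. Every cone-convex one that is not affine gains a supported point on some problem of that size.

For polyhedral cones we also covered connected open domains. For general cones on nonconvex open domains, our proof yields local cone-convexity, and we leave a global characterization open.

## References

[1] Ç. Ararat, B. Bilir, E. Mastrogiacomo, *Decomposable sums and their implications on naturally quasiconvex risk measures*, arXiv:2201.05686, 2022.

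[2] J.-P. Crouzeix, P. O. Lindberg, *Additively decomposed quasiconvex functions*, Mathematical Programming 35 (1986), 42–57.

[3] G. Debreu, T. C. Koopmans, *Additively decomposed quasiconvex functions*, Mathematical Programming 24 (1982), 1–38.

[4] K. Deimling, *Nonlinear Functional Analysis*, Springer, 1985.

[5] J. Heinonen, *Lectures on Analysis on Metric Spaces*, Springer, 2001.

[6] B. Lemmens, H. van Imhoff, O. van Gaans, *On the linearity of order-isomorphisms*, arXiv:1904.06393, 2019.

[7] M. Mori, P. Šemrl, *Loewner's theorem for maps on operator domains*, Canadian Journal of Mathematics 75 (2023). Theorem numbers refer to arXiv:2006.04488.

[8] F. Neussel, O. Stein, *On image space transformations in multiobjective optimization*, Optimization Online, 2025.

[9] F. Neussel, O. Stein, *On supportedness-promoting image space transformations in multiobjective optimization*, Optimization Online, 2025.

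[10] F. Plastria, *Lower subdifferentiable functions and their minimization by cutting planes*, Journal of Optimization Theory and Applications 46 (1985), 37–53.

[11] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.
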